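# The Sample Complexity of Replicable Learning from Biased Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replicable realizable PAC learning when the probability of each input is known only up to a factor $\kappa$. The learner of Larsen, Mathiasen, Pabbaraju and Svendsen for products of intervals tolerates such bias: with roughly $(\log|\mathcal H|)^{3/2}$ examples, two runs agree even if their samples are biased in different ways. We ask whether every class admits such a learner, and we determine the worst-case sample complexity up to constant factors for every $\kappa$. For $\kappa=2$, it is $\Theta((\log|\mathcal H|)^{3/2}/(\varepsilon\rho))$ if the two runs have the same unknown bias, and $\Theta((\log|\mathcal H|)^{2}/(\varepsilon\rho))$ if their biases may differ. For constant $\rho$, the two rates separate once $\kappa-1$ exceeds $(\log|\mathcal H|)^{-1/4}$. The lower bounds use a hidden feature to make noiseless labels look noisy. The learner for a common bias rests on a variance bound for the Lipschitz envelope of the empirical error.

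## 1 Introduction

A replication study investigates the same phenomenon as the original study, but it seldom recruits its subjects in exactly the same way. Each study over-samples some parts of the population, usually without knowing which. The formal notion of replicability, due to Impagliazzo, Lei, Pitassi and Sorrell [ILPS22], leaves this out. It calls an algorithm $\rho$-replicable if two runs with the same random seed, on independent samples from *one* distribution, return the same output with probability at least $1-\rho$.

We consider binary classification in the realizable setting. There is a finite domain $\mathcal X$, a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with $\log|\mathcal H|\le L$, and an unknown target $h^\star\in\mathcal H$. Examples are drawn from a marginal $\mathcal D$ and labeled by $h^\star$. With probability at least $1-\delta$, the learner must output a function $f$ with $\operatorname{er}_{\mathcal D}(f)=\mathcal D\{f\ne h^\star\}\le\varepsilon$.

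Larsen, Mathiasen, Pabbaraju and Svendsen [LMPS26] showed that about $L^{3/2}/\varepsilon$ examples are necessary and sufficient to replicably learn a product of intervals under the uniform marginal, for constant $\rho$. Zhang [Zha26] then showed that, for constant $\delta$, every class can be learned with $O(L^{3/2}/(\varepsilon\rho))$ examples if the marginal is known exactly. He also showed that the worst-case cost is $\Theta(L^2/(\varepsilon\rho^2))$ if nothing is known about it.

The algorithm of [LMPS26] has a property that is not discussed there. It estimates the endpoints of the intervals and rounds the estimate using the seed. The analysis of the rounding needs only that every endpoint is estimated precisely, and this holds under any marginal within a constant factor of uniform. So the algorithm does not need to know the marginal exactly, and its two runs do not even need the same marginal. Zhang's general learner, in contrast, uses the exact marginal to build unbiased estimates. This suggests a question:

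> *Does the exponent $3/2$ survive sampling bias for every class?*

**Definition 1.1 (Replicability under bias).** Let $\kappa=1+\gamma\ge1$. An *instance* consists of $\mathcal X$, $\mathcal H$ and a measure $\mu$ on $\mathcal X$ with $1/\kappa\le\mu(\mathcal X)\le1$. A distribution $\mathcal D$ is *admissible* if $\mu\le\mathcal D\le\kappa\mu$. A learner $\mathcal A$ knows the instance and $\kappa$, and must be $(\varepsilon,\delta)$-accurate for every target and every admissible marginal. It is *$\rho$-replicable under separate biases* if, for every target and all admissible $\mathcal D_1,\mathcal D_2$,
$$\Pr_{S_1\sim\mathcal D_1^n,\ S_2\sim\mathcal D_2^n,\ r}\big[\mathcal A(S_1;r)\ne\mathcal A(S_2;r)\big]\le\rho .$$
Here both samples are labeled by the target, and $S_1,S_2,r$ are independent. The learner is *$\rho$-replicable under a common bias* if this holds whenever $\mathcal D_1=\mathcal D_2$.

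We write $n_{\rm sep}$ and $n_{\rm com}$ for the corresponding sample complexities, in the worst case over instances with $\log|\mathcal H|\le L$. Clearly $n_{\rm sep}\ge n_{\rm com}$.

### 1.1 Main Results

The answer is no for separate biases and yes for a common bias. Define
$$R_{\rm sep}=\frac{L^{3/2}}{\rho}+L^2\min\Big\{\frac\gamma\rho,\frac{\gamma^2}{\rho^2}\Big\},\qquad R_{\rm com}=\min\Big\{\frac{\kappa L^{3/2}}{\rho},\frac{L^2}{\rho^2}\Big\}.$$

**Theorem 1.2 (Lower Bounds).** There is an absolute constant $C$ such that for all $\kappa\ge1$, all $0<\varepsilon,\delta,\rho\le10^{-4}$ and all $L\ge C\log^2(1/\rho)$,
$$n_{\rm sep}=\Omega\Big(\frac{R_{\rm sep}+\log(1/\delta)}{\varepsilon}\Big),\qquad n_{\rm com}=\Omega\Big(\frac{R_{\rm com}+\log(1/\delta)}{\varepsilon}\Big).$$
Both bounds hold for improper learners.

**Theorem 1.3 (Upper Bounds).** For all $\kappa\ge1$, $L\ge1$ and $\varepsilon,\delta,\rho\in(0,1)$,
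$$n_{\rm sep}=O\Big(\frac{R_{\rm sep}+\log(1/\delta)}{\varepsilon}\Big),\qquad n_{\rm com}=O\Big(\frac{R_{\rm com}+\log(1/\delta)}{\varepsilon}\Big).$$
Both bounds are attained by proper learners.

All hidden constants are absolute. The upper bound $L^2/\rho^2$ within $R_{\rm com}$ is Zhang's, as is the upper bound at $\kappa=1$. Some relation between $L$ and $\rho$ is needed in Theorem 1.2, because for a fixed class and a known marginal the cost eventually grows at most logarithmically in $1/\rho$ [Zha26, Section 3.4].

For $\kappa=2$ and constant $\delta$, the worst-case rates are as follows. The top right entry comes from Remark 4.1.

| | Same marginal | Different marginals |
|---|---|---|
| Each run knows its marginal exactly | $L^{3/2}/(\varepsilon\rho)$ | $L^{3/2}/(\varepsilon\rho)$ |
| Each run knows it up to a factor 2 | $L^{3/2}/(\varepsilon\rho)$ | $L^{2}/(\varepsilon\rho)$ |

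Uncertainty about the marginal costs only a constant factor, and so does a difference between the marginals. Together they cost a factor $\sqrt L$. For constant $\rho$ and $\gamma\le1$ we have $R_{\rm sep}\asymp L^{3/2}+\gamma^2L^2$. So biases of relative size up to $L^{-1/4}$ are harmless, and larger ones produce every exponent between $3/2$ and $2$.

The lower bound also identifies an obstacle to extending the algorithm of [LMPS26] to other classes, even when there is no bias. Call a random map $\Phi_r:\mathcal H\to\{0,1\}^{\mathcal X}$ an *$(\varepsilon,\rho,n)$-rounding* for $(\mathcal H,\mathcal D_0)$ if it has two properties:

- $\Phi_r(h)$ is always within $\mathcal D_0$-distance $\varepsilon$ of $h$.
- For every target $h^\star$, with probability at least $1-\rho$ over $S\sim\mathcal D_0^n$, each $g\in\mathcal H$ consistent with $S$ satisfies $\Pr_r[\Phi_r(g)\ne\Phi_r(h^\star)]\le\rho$.

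The algorithm of [LMPS26] is based on a rounding of this kind.

**Corollary 1.4.** For $\varepsilon,\rho\le10^{-5}$ and $L\ge C\log^2(1/\rho)$, there are a class with $\log|\mathcal H|\le L$ and a marginal $\mathcal D_0$ for which every $(\varepsilon,\rho,n)$-rounding has $n=\Omega(L^2/(\varepsilon\rho))$.

**Open Problems.** Our bounds concern the worst class of a given size, and we do not know which individual classes tolerate separate biases. One can also decouple the two roles of $\kappa$, by taking marginals that are known up to a factor 2 but lie within a factor $1+\gamma$ of each other. Finally, our learners enumerate $\mathcal H$, and it would be interesting to make them oracle-efficient.

### 1.2 Further Related Work

Bun et al. [BGH+23] gave replicable learners for finite classes with quadratic dependence on $L$. Hopkins et al. [HIK+24] related replicability to isoperimetry. Kalavasis et al. [KKVZ24] transferred replicable learners from the uniform marginal to marginals described by decision trees, and Hopkins, Impagliazzo and Ye [HIY25] studied runs that share unlabeled data. In these works both runs sample from one distribution. Bounded selection bias is a standard model in statistics; see, for example, [AL13].

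The closest work is [Zha26]. Its known-marginal lower bound is within polylogarithmic factors of our case $\kappa=1$. We borrow several of its tools: the control variate and shared truncation radius in Section 4.1, the leave-one-out analysis of truncated square-root weights in Section 4.2, and the use of varying masses and separated output cells in Section 3.3. The plan of opposing a random step to an expansion bound comes from [LMPS26].

Three other ingredients are classical. Our hidden-feature lemma is a soft-covering argument in the sense of Wyner [Wyn75]. Both learners are variants of the exponential mechanism [MT07]. Lipschitz envelopes and extensions have been used to reduce sensitivity in differential privacy [KNRS13]. There the extension is over datasets, whereas ours is over hypotheses.

### 1.3 Notation

Logarithms are natural and $[d]=\{1,\dots,d\}$. We write $\Delta(g,h)=\mu\{g\ne h\}$, a pseudometric known to the learner. We use three standard facts.

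- **(F1)** Using a shared seed, one can sample from distributions on a finite set so that the samples from any $p$ and $p'$ differ with probability at most $2\operatorname{TV}(p,p')$ [KT02, Hol09]. This is *correlated sampling*.
- **(F2)** $\operatorname{TV}(p^n,p'^n)\le\sqrt n\,\|\sqrt p-\sqrt{p'}\|_2$.
- **(F3)** In any norm, $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|v\|$.

## 2 Technical Overview

Our hard class is close to that of [LMPS26]. There are $d\asymp L$ blocks, each an interval $[0,\eta]$ with its own threshold $t_a$. The new element is that each point also carries $N=e^{\Theta(d)}$ logistic features $z_1,\dots,z_N$, one of which affects the label:
$$h_{t,i}(a,b,z)=\mathbf 1\{b+z_i\le t_a\}.$$
The index $i$ adds only $O(d)$ to $\log|\mathcal H|$. Let $K\asymp\varepsilon n/(\kappa d)$ be the expected number of examples in a block that has its smallest admissible mass.

### 2.1 Lower Bounds

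Consider separate biases with $\gamma\le1$.

**Step 1.** Suppose that only $O(d)$ examples fall near the thresholds. Then they cannot single out $i$, and the labels look like independent coin flips with log-odds $t_a-b$. Although the data are realizable, the learner must be replicable on these noisy distributions too.

**Step 2.** With noisy labels, over-sampling the positive points has the same effect as raising the threshold. So two targets whose thresholds differ by about $\gamma$ can produce the same data, given suitable biases. Replicability lets us change the bias while keeping the target. Alternating the two operations $\Theta(1/\rho)$ times, we move the thresholds by $\eta\asymp\gamma/\rho$ and usually keep the same output.

**Step 3.** We construct a reversible step of size $\eta$ that usually changes the output of an accurate learner. Step 1 requires almost all thresholds to rest far outside their blocks, so only a few coordinates may be in transit. If $\eta\ge1$, it is enough to have $O(1)$ of them near their blocks, each with about $K/\eta$ noisy examples. If $\eta<1$, we need $\eta^{-2}$ of them, each with about $K$ noisy examples. This gives a contradiction unless $K=\Omega(d\min\{\eta,\eta^2\})$.

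Under a common bias, Step 2 is unavailable, and we use statistical closeness instead. A block first loses most of its mass, then changes its label, and then regains the mass. Making the change while the block is light gains the factor $\kappa$.

### 2.2 Upper Bounds

For separate biases, we correct the distances from a preliminary hypothesis using fresh data. The resulting estimates have a bias that is linear in the hypothesis. Its coefficient vector has $L^1$ norm about $\gamma L/n$ and $L^2$ norm about $\gamma\sqrt{L/n}$. An exponential mechanism averaged over Gaussian perturbations is stable in both norms, which yields the minimum in $R_{\rm sep}$.

For a common bias this analysis is too weak, since the bias of the estimates depends on the random preliminary hypothesis. We instead replace the number of mistakes $M_S(h)$ by its Lipschitz envelope
$$F_S(h)=\min_{g\in\mathcal H}\Big\{M_S(g)+\frac n4\Delta(g,h)\Big\}.$$
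Every minimizer $g$ has error $O(L/n)$, however bad $h$ is. A new example can change $F_S(h)$ only if it is a mistake of $g$. Hence $F_S(h)$ has variance $O(L)$, whereas $M_S(h)$ can have variance of order $n$. The mean of $F_S(h)$ depends on the unknown marginal, but it is the same in both runs.

## 3 Proof of the Lower Bounds

We prove Theorem 1.2. As the theorem concerns the worst instance, we may treat the terms separately. The standard term $\log(1/\delta)/\varepsilon$ is handled in Appendix A.

Let $d=\lfloor c_0L\rfloor$. The classes below have $\log|\mathcal H|=O(d)$ whenever $d\ge\log^2(1/\rho)$, so a small absolute constant $c_0$ ensures $\log|\mathcal H|\le L$. By taking $C$ large, we may assume that $d\ge\log^2(1/\rho)$ and that $d$ exceeds any given absolute constant.

**The instance.** The construction has three parameters: a width $\eta>0$, a margin $\Gamma\ge2$ and a finite set $T\subset\mathbb R^d$. Put $N=\lceil e^{6d}\rceil$, $\beta=100\varepsilon/\kappa$ and
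$$\mathcal X=\{\bot\}\cup\big([d]\times[0,\eta]\times\mathbb R^N\big).$$
*Block $a$* is the set of points with first coordinate $a$. Let $\mu(\bot)=1-\kappa\beta$. On the blocks, let $\mu$ be $\beta$ times the law of $(a,b,z)$, where all coordinates are independent, $a$ and $b$ are uniform, and each $z_i$ has distribution function $s(x)=1/(1+e^{-x})$. The class consists of
$$h_{t,i}(a,b,z)=\mathbf 1\{b+z_i\le t_a\},\qquad h_{t,i}(\bot)=0,\qquad t\in T,\ i\in[N].$$

To obtain a finite domain, identify points on which all hypotheses agree. Admissible marginals push forward to admissible marginals. A learner for the finite instance therefore gives a learner on $\mathcal X$ with finitely many possible outputs, and we work with the latter. We extend it arbitrarily to samples that are not realizable. If it uses $n$ examples, we write
$$K=\frac{n\beta}{d},\qquad\text{so that}\qquad n=\frac{\kappa Kd}{100\,\varepsilon}.\tag{1}$$

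**Biased marginals.** A *weight* is a measurable function $w(a,b,y)\in[1,\kappa]$, where $y\in\{0,1\}$. Let $\mathcal D_{t,i,w}$ have density $w(a,b,h_{t,i}(a,b,z))$ with respect to $\mu$ on the blocks, with the remaining mass on $\bot$. That mass lies in $[1-\kappa\beta,1-\beta]$, and
$$\kappa(1-\kappa\beta)-(1-\beta)=(\kappa-1)\big(1-(\kappa+1)\beta\big)\ge0 .$$
So $\mathcal D_{t,i,w}$ is admissible. Samples from it are always labeled by $h_{t,i}$.

**Noisy distributions.** Let $P_t(1\mid a,b)=s(t_a-b)$ and $P_t(0\mid a,b)=s(b-t_a)$. Let $Q_{t,w}$ be the distribution on labeled examples with density $w(a,b,y)P_t(y\mid a,b)$ on the blocks, relative to $\mu$ times counting measure, and with the remaining mass on $(\bot,0)$. Under $Q_{t,w}$ the features $z$ carry no information about the label.

We measure the amount of noise in a block with threshold $\tau$ by
$$\phi(\tau)=\frac1\eta\int_0^\eta e^{-|\tau-b|/2}\,db\ \le\ \min\{1,4/\eta\}\exp\big(-\operatorname{dist}(\tau,[0,\eta])/2\big).\tag{2}$$
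Call $(t,w)$ *hidden* if $t\in T$ and $K\sum_aW_a\phi(t_a)\le d$, where $W_a$ is the supremum of $w$ on block $a$.

**Lemma 3.1 (Hidden feature).** Let $(t,w)$ and $(t,w')$ be hidden. Choose $i\in[N]$ uniformly, and then draw $S\sim\mathcal D_{t,i,w}^n$ and $S'\sim\mathcal D_{t,i,w'}^n$ independently. The law of $(S,S')$ is within total variation distance $\rho$ of $Q_{t,w}^n\times Q_{t,w'}^n$.

We prove this in Section 3.4. For distributions $Q,Q'$ on labeled examples, let $\operatorname{dis}(Q,Q')$ be the probability that two runs with a shared seed disagree on independent samples from $Q^n$ and $Q'^n$. This quantity satisfies the triangle inequality. For hidden $(t,w)$ and $(t,w')$, Lemma 3.1 gives
$$\operatorname{dis}(Q_{t,w},Q_{t,w'})\le2\rho\tag{3}$$
if the learner is replicable under separate biases. Under a common bias, (3) holds when $w=w'$.

Put $\tau_0=-\Gamma$ and $\tau_1=\eta+\Gamma$. A block with threshold $\tau_y$ is mostly labeled $y$. For an output $f$, let $\operatorname{maj}_a(f)$ be its majority value on block $a$ under $\mu$, with ties broken arbitrarily.

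**Lemma 3.2.** If $f$ has error at most $\varepsilon$ for $h_{t,i}$ under $\mathcal D_{t,i,w}$, then at most $d/25$ blocks $a$ have both $w\equiv\kappa$ and $t_a=\tau_{1-\operatorname{maj}_a(f)}$.

*Proof.* On such a block, the target differs from $\operatorname{maj}_a(f)$ on a fraction at least $s(\Gamma)\ge3/4$. So $f$ errs on at least a quarter of the block, which has mass $\kappa\beta/(4d)=25\varepsilon/d$. ∎

In both arguments below, each coordinate of a vector ranges over a path whose two ends are labeled $0$ and $1$. Given an output $f$, coordinate $a$ is *near* if it is at the end labeled $\operatorname{maj}_a(f)$, *far* if it is at the other end, and *interior* otherwise. We say that $f$ *fits* the vector if at most $d/25$ coordinates are far. If $f$ fits and at most $d/4$ coordinates are interior, then
$$\#\text{near}-\#\text{far}\ge d/2.\tag{4}$$

### 3.1 Separate Biases

Set
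$$M=\Big\lfloor\frac1{100\rho}\Big\rfloor,\qquad\eta=M\log\min\{\kappa,2\},\qquad\eta_0=\min\{\eta,1\}.$$
Thus $\eta\asymp\min\{\gamma,1\}/\rho$. The term $L^{3/2}/\rho$ of $R_{\rm sep}$ follows from Section 3.3, since $n_{\rm sep}\ge n_{\rm com}$. If $\eta<d^{-1/4}$, that term dominates up to a constant. So assume $\eta\ge d^{-1/4}$. By (1), it suffices to derive a contradiction from
$$K\le c\,d\min\{\eta,\eta^2\}\tag{5}$$
for a small absolute constant $c>0$.

**The random step.** Let $J=\lceil2\log(d)/\eta_0\rceil$ and $\Gamma=J\eta_0$. Consider the path whose vertices, in increasing order, are
$$\tau_0=-J\eta_0,\ \dots,\ -\eta_0,\ 0,\ \eta,\ \eta+\eta_0,\ \dots,\ \eta+J\eta_0=\tau_1 .$$
Every edge has length at most $\eta$. For an edge $e$ at distance $r_e$ from $[0,\eta]$, let $k_e=1000(1+r_e^2)/\eta_0$. Comparing sums with integrals gives
$$\sum_e\frac1{k_e}\le\frac{3+\pi}{1000},\qquad\sum_ek_e=O(\sqrt d\log^3d),\qquad\sum_ek_e\exp(-r_e/2)=O(\eta_0^{-2}).\tag{6}$$

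Draw a pair of vectors $(t,t')$ independently in each coordinate. For each edge $e$, with probability $k_e/d$, let $(t_a,t'_a)$ be the endpoints of $e$ in random order. With the remaining probability, let $t_a=t'_a$ be uniform in $\{\tau_0,\tau_1\}$. Then $(t,t')$ and $(t',t)$ have the same law.

**Lemma 3.3 (Expansion).** Let $t\mapsto f_t$ assign an output to every vector of path vertices. The probability that $f_t=f_{t'}$ and that this output fits both $t$ and $t'$ is at most $1/10$.

We defer the proof to Section 3.2 and show that (5) contradicts the lemma.

Let $T$ consist of all points $t+\frac jM(t'-t)$, where $0\le j\le M$ and $(t,t')$ is a possible pair that differs in at most $d^{2/3}$ coordinates. Then
$$|T|\le(M+1)\,3^d\,(4J+2)^{d^{2/3}}=\exp(O(d)).$$

Call $(t,t')$ *good* if it differs in at most $d^{2/3}$ coordinates and $2K\sum_a\phi_a\le d$, where $\phi_a$ is the maximum of $\phi$ between $t_a$ and $t'_a$. By (2) and (6),
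$$\mathbb E\sum_a\phi_a\le\min\{1,4/\eta\}\Big(d\exp(-\Gamma/2)+\sum_ek_e\exp(-r_e/2)\Big)=O\Big(\frac1{\min\{\eta,\eta^2\}}\Big).$$
By (5), (6) and Markov's inequality, the pair is good with probability at least $0.9$.

**Trading a change of target for a change of bias.** Fix a good pair. Let $u,v$ be consecutive points of the form $t+\frac jM(t'-t)$. Then $\|u-v\|_\infty\le\log\min\{\kappa,2\}$. Since $\log s$ is 1-Lipschitz, the weights
$$w=\max\{1,P_v/P_u\},\qquad w'=\max\{1,P_u/P_v\}$$
take values in $[1,\min\{\kappa,2\}]$. They satisfy $wP_u=\max\{P_u,P_v\}=w'P_v$, and therefore
$$Q_{u,w}=Q_{v,w'}.$$
By goodness, each of $(u,1)$, $(u,w)$, $(v,w')$ and $(v,1)$ is hidden. Two applications of (3) give $\operatorname{dis}(Q_{u,1},Q_{v,1})\le4\rho$. Summing along the segment,
$$\operatorname{dis}(Q_{t,1},Q_{t',1})\le4M\rho\le0.04.\tag{7}$$

**The contradiction.** For every vector $t$ of path vertices, draw an independent sample $S_t\sim Q_{t,1}^n$ and put $f_t=\mathcal A(S_t;r)$, using one seed $r$ throughout.

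Suppose $t$ belongs to a good pair. For each $i$, a run on $\mathcal D_{t,i,\kappa}$ fits $t$ with probability at least $1-\delta$, by Lemma 3.2. A run on $\mathcal D_{t,i,1}$ agrees with it with probability at least $1-\rho$. By Lemma 3.1, $f_t$ therefore fits $t$ with probability at least $1-\delta-2\rho$.

Together with (7), the event in Lemma 3.3 has probability at least $0.9-0.04-2(\delta+2\rho)>1/10$, over the random assignment and an independent pair $(t,t')$. Some fixed assignment then violates the lemma. Hence (5) is false.

### 3.2 Expansion Property of the Random Step

*Proof of Lemma 3.3.* Give edge $e$ the length $1/k_e$, and let $\varrho$ be the resulting metric on the path. For an output $f$, let
$$\chi_f(t)=\sum_a\varrho\big(\tau_{\operatorname{maj}_a(f)},t_a\big),\qquad\text{and put}\qquad Z=\chi_{f_t}(t')-\chi_{f_t}(t).$$
Let $\mathcal G$ be the event in the lemma. Swapping $t$ and $t'$ preserves $\mathcal G$ and, on $\mathcal G$, changes the sign of $Z$. Hence
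$$\Pr[\mathcal G]\le2\Pr[f_t\text{ fits }t\text{ and }Z\le0].\tag{8}$$

Condition on $t$. The coordinates of $t'$ remain independent. An interior coordinate crosses one of its two edges $e$, with probability proportional to $k_e$. This changes $\chi_{f_t}$ by $1/k_e$, with opposite signs for the two edges, so its expected contribution to $Z$ is zero.

Let $\omega=\Pr[t_a=\tau_0]=\Pr[t_a=\tau_1]\le1/2$. A coordinate at an end crosses the adjacent edge $e$ with conditional probability $k_e/(2d\omega)$. Its expected contribution is $1/(2d\omega)$ if it is near and $-1/(2d\omega)$ if it is far. By (4), we get $\mathbb E[Z\mid t]\ge1/2$ whenever $f_t$ fits $t$ and at most $d/4$ coordinates are interior.

The conditional variance of $Z$ is at most $V(t)=\sum_a\mathbb E[\varrho(t_a,t'_a)^2\mid t]$, and $\mathbb EV(t)=\sum_e1/k_e$. The expected number of interior coordinates is at most $\sum_ek_e$. Chebyshev's and Markov's inequalities turn (8) into
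$$\Pr[\mathcal G]\le8\sum_e\frac1{k_e}+\frac8d\sum_ek_e .$$
By (6), this is at most $1/10$ for large $d$. ∎

### 3.3 A Common Bias

By (1), it suffices to derive a contradiction from
$$K\le c\sqrt d/\rho\qquad\text{and}\qquad\kappa K\le c\,d/\rho^2\tag{9}$$
for a small absolute constant $c>0$. Set
$$\eta=\frac1\rho,\qquad\Gamma=4\log\frac d\rho,\qquad p=\frac{100\rho}d,\qquad m_1=\Big\lfloor\frac1{p\sqrt d}\Big\rfloor,\qquad m_2=\Big\lfloor\frac1{100p}\Big\rfloor .$$
Thus $m_1\asymp\sqrt d/\rho$ and $m_2\asymp d/\rho$. Let $m=m_1+2m_2$.

**A path of states.** A *state* of a block is a pair $(\tau,W)$ consisting of a threshold and a constant weight. Associate with it the function
$$\xi_{\tau,W}(b)=\sqrt W\,\big(\sqrt{s(\tau-b)},\sqrt{s(b-\tau)}\big)\in\mathbb R^2,$$
and use the $L^2$ norm for uniform $b\in[0,\eta]$. Since $s'=s(1-s)\le e^{-|\cdot|}$,
$$\|\partial_\tau\xi_{\tau,1}\|^2=\frac1{4\eta}\int_0^\eta s'(\tau-b)\,db\le\frac1{2\eta}\exp\big(-\operatorname{dist}(\tau,[0,\eta])\big).$$
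So the curve $\tau\mapsto\xi_{\tau,1}$ has length at most $(\eta+4)/\sqrt{2\eta}\le\sqrt\eta$.

Define states $0,1,\dots,m$ in three phases.

1. For $m_2$ steps, keep $\tau=\tau_0$ and decrease $\sqrt W$ evenly from $\sqrt\kappa$ to $1$.
2. For $m_1$ steps, keep $W=1$ and increase $\tau$ from $\tau_0$ to $\tau_1$, in steps of equal arc length.
3. For $m_2$ steps, keep $\tau=\tau_1$ and increase $\sqrt W$ evenly from $1$ to $\sqrt\kappa$.

A step moves $\xi$ by at most $\sqrt\eta/m_1$ in the second phase, and by at most $\sqrt\kappa/m_2$ in the others. The ends $0$ and $m$ have labels $0$ and $1$.

Each $x\in\{0,\dots,m\}^d$ determines a pair $(t,w)$, and we write $Q_x=Q_{t,w}$. Call $x$ *sparse* if at most $12\sqrt d$ of its coordinates lie in $[m_2,m_2+m_1]$. Let $T$ be the set of threshold vectors of sparse $x$. Then $|T|\le3^d(m_1+1)^{12\sqrt d}=\exp(O(d))$.

Every sparse $x$ is hidden, because (2) and (9) give
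$$K\sum_aW_a\phi(t_a)\le d\kappa Ke^{-\Gamma/2}+48\sqrt d\,K\rho\le c+48cd\le d .$$

Now let $x$ be sparse and $\|x-x'\|_\infty\le1$. The blocks have total mass at most $1/100$, and $u\mapsto\sqrt{1-u^2}$ is 1-Lipschitz on $[0,1/10]$. So $\bot$ contributes no more to $\|\sqrt{Q_x}-\sqrt{Q_{x'}}\|_2^2$ than the blocks do. By (F2) and (9),
$$\operatorname{TV}(Q_x^n,Q_{x'}^n)^2\le2K\Big(\frac{d\kappa}{m_2^2}+\frac{12\sqrt d\,\eta}{m_1^2}\Big)=O(c)<\frac1{16}.\tag{10}$$

**The output cells.** Let $\nu$ be the product measure on $\{0,\dots,m\}^d$ in which each interior state has probability $p$ and the two ends have equal probability $\omega$. A coordinate is interior with probability at most $0.02+d^{-1/2}$, so $0.48\le\omega\le0.5$. The expected number of coordinates in $[m_2,m_2+m_1]$ is at most $2\sqrt d$. By a Chernoff bound, $x\sim\nu$ fails to be sparse with probability at most $2^{-12\sqrt d}\le\rho$.

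For a fixed seed $r$, let $\operatorname{pr}_x(f)=\Pr_{S\sim Q_x^n}[\mathcal A(S;r)=f]$, and define
$$C_f=\{x\text{ sparse}:\operatorname{pr}_x(f)\ge3/4\},\qquad C_f^+=\{x:\operatorname{pr}_x(f)>1/2\}.$$
The sets $C_f^+$ are disjoint. By (10), $C_f^+$ contains every point within $\ell_\infty$ distance 1 of $C_f$. At a sparse point outside all the $C_f$, two runs disagree with probability at least $1/4$. Hence (3) gives
$$\mathbb E_r\sum_f\nu(C_f)\ge1-9\rho.\tag{11}$$

**Pushing each cell outwards.** Put $q=p/\omega$, so that $200\rho\le qd\le1$. Given $f$, update the coordinates of $x$ independently as follows:

- An interior coordinate takes one step towards the far end.
- A near coordinate takes such a step with probability $q$.
- A far coordinate stays where it is.

In one coordinate, the net effect on the measure is to transfer mass $p$ from the near end to the far end. So the image of $\nu$ has density $(1-q)^{\#\rm near}(1+q)^{\#\rm far}$ with respect to $\nu$. The update always sends $C_f$ into $C_f^+$, and therefore
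$$\nu(C_f)\le\int_{C_f^+}\exp\big(-q(\#\text{near}-\#\text{far})\big)\,d\nu .$$

Call $x\in C_f^+$ *bad* if $f$ does not fit $x$ or more than $d/4$ coordinates are interior. The integrand is always at most $1+2qd$. By (4), it is at most $1-qd/3$ at points that are not bad. Summing over $f$,
$$\sum_f\nu(C_f)\le1-qd/3+3qd\,\nu(\text{bad}).\tag{12}$$

By Lemmas 3.1 and 3.2, the output on $Q_x^n$ fails to fit $x\sim\nu$ with probability at most $\delta+2\rho$. By Hoeffding's inequality, more than $d/4$ coordinates are interior with probability $\exp(-\Omega(d))$. Hence
$$\mathbb E_r\,\nu(\text{bad})\le2(\delta+2\rho)+\exp(-\Omega(d))\le0.01 .$$
Now (11) and (12) give $9\rho\ge0.3\,qd\ge60\rho$, a contradiction. Hence (9) is false.

### 3.4 Hiding the Feature

*Proof of Lemma 3.1.* Delete the features $z$ from all $2n$ examples. What remains has the same law in both experiments, whatever the value of $i$. Condition on it, and let $\Pi$ be the product of $P_t(y\mid a,b)$ over the examples other than $\bot$.

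In the noisy experiment, all features are independent and logistic. Let $E_i$ be the event that $h_{t,i}$ reproduces every label. The events $E_1,\dots,E_N$ are independent, each of probability $\Pi$. In the realizable experiment with index $i$, the features have this same law conditioned on $E_i$.

The likelihood ratio of the mixture is therefore $\frac1{N\Pi}\sum_i\mathbf 1_{E_i}$. It has mean 1 and variance at most $1/(N\Pi)$. So the total variation distance is at most $N^{-1/2}\,\mathbb E\,\Pi^{-1/2}$.

The last expectation factors over the examples. An example of $S$ contributes the factor
$$1+\int_{\mathcal X\setminus\{\bot\}}\sum_yw\,\big(\sqrt{P_t}-P_t\big)\,d\mu\ \le\ 1+\frac\beta d\sum_aW_a\phi(t_a)\ \le\ 1+\frac dn .$$
Here we used $\sum_y(\sqrt{P_t}-P_t)\le\min_y\sqrt{P_t}\le e^{-|t_a-b|/2}$. The same bound holds for $S'$. The distance is thus at most $e^{-3d}e^{2d}=e^{-d}\le\rho$. ∎

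## 4 Proof of the Upper Bounds

We prove Theorem 1.3. Write $\ell=L+1$. Points with $\mu(x)=0$ never occur in a sample and can be ignored.

### 4.1 Separate Biases

Put $\alpha=\varepsilon/(4\kappa)$ and $\lambda=2\ell/\alpha$. Norms and inner products of functions on $\mathcal X$ are taken with respect to $\mu$. Let $G$ be a standard Gaussian vector in $L^2(\mu)$. For a score $\Lambda:\mathcal H\to\mathbb R$, define distributions on $\mathcal H$ by
$$\pi_G[\Lambda](h)\propto\exp\Big(-\lambda\Lambda(h)-\frac{\sqrt\lambda}2\langle G,1-2h\rangle\Big),\qquad\pi[\Lambda]=\mathbb E_G\,\pi_G[\Lambda].$$

The learner takes $2n$ examples, where $n\ge4\lambda$. It finds a hypothesis $g\in\mathcal H$ consistent with the first half. From the second half it computes
$$\widehat\Lambda(h)=\Delta(g,h)+\frac1n\sum_{j=1}^n\big(y_j-g(x_j)\big)\big(1-2h(x_j)\big).$$
It draws a radius $R$ uniformly from $[\alpha,2\alpha]$ using the seed. With an independent part of the seed, it outputs a correlated sample from $\pi[\widehat\Lambda]$ conditioned on $\{h:\Delta(g,h)\le R\}$.

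**Correctness.** Let $\mathcal E=\operatorname{er}_{\mathcal D}(g)$. A union bound gives $\Pr[\mathcal E>u]\le|\mathcal H|e^{-nu}$, and hence $\mathbb E\mathcal E\le\ell/n$. Every possible output has error at most $\mathcal E+2\kappa\alpha=\mathcal E+\varepsilon/2$. So the learner is accurate once $n\ge2(L+\log(1/\delta))/\varepsilon$.

**Replicability.** We compare each run with a distribution that does not depend on its marginal. Let $\Lambda^\star(h)=\Delta(h^\star,h)$ and $\pi^\star=\pi[\Lambda^\star]$. Keeping only the term $h^\star$ in the normalizing sum gives
$$\pi^\star(h)\le\mathbb E_G\exp\big(-\lambda\Delta(h^\star,h)+\sqrt\lambda\langle G,h-h^\star\rangle\big)=e^{-\lambda\Delta(h^\star,h)/2}.$$
Consequently,
$$\pi^\star\{h:\Delta(h^\star,h)\le\alpha\}\ge1-|\mathcal H|e^{-\ell}\ge1/2.\tag{13}$$

Condition on $g$. The identity $\mathbf 1\{h\ne h^\star\}-\mathbf 1\{h\ne g\}=(h^\star-g)(1-2h)$ gives
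$$\widehat\Lambda(h)=\overline\Lambda(h)+\zeta(h),\qquad\overline\Lambda(h)=\Lambda^\star(h)+\langle v,1-2h\rangle,\qquad v=(h^\star-g)\Big(\frac{d\mathcal D}{d\mu}-1\Big).$$
Here $\zeta(h)$ is an average of $n$ independent centered variables, each bounded by 2 in absolute value and with variance at most $\mathcal E$.

*The bias.* Since $1\le d\mathcal D/d\mu\le\kappa$, we have $\|v\|_1\le\gamma\mathcal E/\kappa$ and $\|v\|_2^2\le\gamma^2\mathcal E/\kappa$. Replacing $\Lambda^\star$ by $\overline\Lambda$ changes every probability by a factor of at most $\exp(2\lambda\|v\|_1)$. It is also equivalent to translating $G$ by $2\sqrt\lambda\,v$, which changes the law of $G$ by at most $\sqrt\lambda\|v\|_2$ in total variation. Therefore
$$\mathbb E\operatorname{TV}(\pi[\overline\Lambda],\pi^\star)\le\mathbb E\min\big\{2\lambda\|v\|_1,\sqrt\lambda\|v\|_2\big\}\le\min\Big\{\frac{16\gamma\ell^2}{\varepsilon n},\frac{3\gamma\ell}{\sqrt{\varepsilon n}}\Big\}.\tag{14}$$

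*The fluctuation.* Fix $g$ and $G$. By (F3),
$$\operatorname{TV}(\pi_G[\widehat\Lambda],\pi_G[\overline\Lambda])\le\sum_h\pi_G[\overline\Lambda](h)\,\big|e^{-\lambda\zeta(h)}-1\big|.$$
We have $n\ge4\lambda$, and $e^u\le1+u+u^2$ for $|u|\le1$. Together with Jensen's inequality, this gives
$$\mathbb E\big(e^{-\lambda\zeta(h)}-1\big)^2\le\mathbb Ee^{-2\lambda\zeta(h)}-1\le\exp(4\lambda^2\mathcal E/n)-1 .$$
Total variation is at most 1, and $\min\{1,\sqrt{e^u-1}\}\le\sqrt{2u}$. Averaging over $G$ and $g$, we obtain
$$\mathbb E\operatorname{TV}(\pi[\widehat\Lambda],\pi[\overline\Lambda])\le3\lambda\,\mathbb E\sqrt{\mathcal E/n}\le3\lambda\sqrt\ell/n.\tag{15}$$

*The truncation.* Let $\pi^\star_R$ be $\pi^\star$ conditioned on $\{h:\Delta(h^\star,h)\le R\}$. A fixed $h$ lies in exactly one of the radius-$R$ balls around $g$ and $h^\star$ with probability at most $\Delta(g,h^\star)/\alpha\le\mathcal E/\alpha$. By (F3) and (13), the expected total variation distance between the output distribution and $\pi^\star_R$ is at most
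$$4\,\mathbb E\operatorname{TV}(\pi[\widehat\Lambda],\pi^\star)+2\,\mathbb E\mathcal E/\alpha .$$

The distribution $\pi^\star_R$ is the same for both runs. By (F1), (14) and (15), they disagree with probability
$$O\Big(\frac{\kappa\ell^{3/2}}{\varepsilon n}+\min\Big\{\frac{\gamma\ell^2}{\varepsilon n},\frac{\gamma\ell}{\sqrt{\varepsilon n}}\Big\}\Big).$$
Considering $\gamma\le1$ and $\gamma>1$ separately shows that $\kappa L^{3/2}/\rho\le2R_{\rm sep}$. So the disagreement probability is at most $\rho$, and $n\ge4\lambda$, once $n$ is a large constant times $R_{\rm sep}/\varepsilon$. This proves the bound on $n_{\rm sep}$.

**Remark 4.1.** If each run knows its own marginal, it can multiply the $j$th summand of $\widehat\Lambda$ by $\mu(x_j)/\mathcal D(x_j)\le1$. Then $v=0$, and the other estimates are unchanged. So $O((\kappa L^{3/2}/\rho+\log(1/\delta))/\varepsilon)$ examples suffice, even when the marginals differ.

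### 4.2 A Common Bias

Zhang [Zha26, Section 3.1] gives a proper learner that is $(\varepsilon,\delta)$-accurate and $\rho$-replicable under every marginal, using $O((L^2/\rho^2+\log(1/\delta))/\varepsilon)$ examples. It remains to attain the term $\kappa L^{3/2}/\rho$.

Let $n\ge2$, $\theta=8\kappa\ell/(\varepsilon n)$ and $\omega=1/(2\sqrt{|\mathcal H|})$. Let $M_S(g)$ be the number of mistakes of $g$ on $S$. Define
$$F_S(h)=\min_{g\in\mathcal H}\Big\{M_S(g)+\frac n4\Delta(g,h)\Big\},\qquad U_S(h)=\big(e^{-\theta F_S(h)}-\omega\big)_+,\qquad\psi_S=\frac{U_S}{\|U_S\|},$$
where $\|\cdot\|$ is the Euclidean norm on $\mathbb R^{\mathcal H}$. Since $F_S(h^\star)=0$, we have $\|U_S\|\ge1/2$. The learner takes $n$ examples and outputs a correlated sample from the distribution $\psi_S^2$.

In the analysis we also apply these definitions to samples of size $n-1$, keeping the constants $n$ and $\theta$. Let
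$$\mathcal E(S)=\max\Big\{\operatorname{er}_{\mathcal D}(g):g\in\mathcal H,\ M_S(g)\le\frac n4\operatorname{er}_{\mathcal D}(g)\Big\}.$$

**Lemma 4.2.** For every $h$, each minimizer $g$ in the definition of $F_S(h)$ has $\operatorname{er}_{\mathcal D}(g)\le\mathcal E(S)$. If $S$ consists of $n-1$ or $n$ independent examples, then $\Pr[\mathcal E(S)>u]\le|\mathcal H|e^{-nu/16}$ and $\mathbb E\mathcal E(S)\le16\ell/n$.

*Proof.* Compare $g$ with the candidate $h^\star$, which makes no mistakes. By the triangle inequality and $\mu\le\mathcal D$,
$$M_S(g)\le\frac n4\big(\Delta(h^\star,h)-\Delta(g,h)\big)\le\frac n4\Delta(g,h^\star)\le\frac n4\operatorname{er}_{\mathcal D}(g).$$
This proves the first claim. For a fixed $g$, the right side is at most half the mean of $M_S(g)$. By a Chernoff bound, $M_S(g)$ is that small with probability at most $\exp(-n\operatorname{er}_{\mathcal D}(g)/16)$. A union bound gives the tail estimate, and integrating it gives the expectation. ∎

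**Correctness.** If $h$ can be output, then $F_S(h)<\log(1/\omega)/\theta\le\varepsilon n/(8\kappa)$. A corresponding minimizer $g$ thus has $\Delta(g,h)\le\varepsilon/(2\kappa)$. By Lemma 4.2 and $\mathcal D\le\kappa\mu$,
$$\operatorname{er}_{\mathcal D}(h)\le\mathcal E(S)+\varepsilon/2 .$$
This is at most $\varepsilon$ with probability at least $1-\delta$ once $n\ge32(L+\log(1/\delta))/\varepsilon$.

**Replicability.** Let $S^{-j}$ be $S$ without its $j$th example, and let $g_h$ be a minimizer for $F_{S^{-j}}(h)$, chosen as a function of $S^{-j}$. Using $g_h$ as a candidate for $F_S(h)$ gives
$$0\le F_S(h)-F_{S^{-j}}(h)\le\mathbf 1\{g_h(x_j)\ne y_j\}.$$
It follows that
$$|U_S(h)-U_{S^{-j}}(h)|\le\theta\,\big(U_{S^{-j}}(h)+\omega\big)\,\mathbf 1\{g_h(x_j)\ne y_j\}.$$

The example $x_j$ is independent of $S^{-j}$. By Lemma 4.2, each indicator therefore has conditional mean at most $\mathcal E(S^{-j})$. Moreover,
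$$\|U_{S^{-j}}+\omega\mathbf 1\|\le\|U_{S^{-j}}\|+1/2\le2\|U_{S^{-j}}\|.$$
Squaring, summing over $h$ and applying (F3), we obtain
$$\mathbb E\|\psi_S-\psi_{S^{-j}}\|^2\le16\theta^2\,\mathbb E\mathcal E(S^{-j})\le256\,\theta^2\ell/n .$$

The Efron–Stein inequality [BLM13, Theorem 3.1] states that $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y_j)^2$ whenever $Y$ is a function of independent variables and $Y_j$ does not depend on the $j$th one. Apply it to each coordinate of $\psi_S$. For an independent sample $S'$ from the same marginal,
$$\mathbb E\|\psi_S-\psi_{S'}\|^2=2\sum_h\operatorname{Var}\psi_S(h)\le512\,\theta^2\ell .$$
By (F1) and (F2), the two runs disagree with probability at most
$$2\theta\sqrt{512\,\ell}\le\frac{368\,\kappa\ell^{3/2}}{\varepsilon n}.$$
This is at most $\rho$ for $n\ge368\kappa\ell^{3/2}/(\varepsilon\rho)$, which completes the proof of Theorem 1.3. ∎

## A Deferred Proofs

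**The confidence term in Theorem 1.2.** Let $\mu$ be a probability distribution on two points, one of mass $2\varepsilon$. Take two hypotheses that differ only at that point. A sample misses the point with probability $(1-2\varepsilon)^n$. So for one of the two targets, the learner fails with probability at least $(1-2\varepsilon)^n/2$. Hence $n=\Omega(\log(1/\delta)/\varepsilon)$. ∎

*Proof of Corollary 1.4.* Take the instance of Section 3.1 with $\kappa=2$, error $2\varepsilon$, failure probability $10^{-4}$ and replicability parameter $6\rho$. Let $\mathcal D_0=\mu/\mu(\mathcal X)$. Every admissible $\mathcal D$ satisfies $\mathcal D_0/2\le\mathcal D\le2\mathcal D_0$.

A draw from $\mathcal D$ can thus be generated by tossing a fair coin and, on heads, drawing from $\mathcal D_0$. Except with probability $\rho$, a sample of $n'=4n+\lceil16\log(1/\rho)\rceil$ draws from $\mathcal D$ contains $n$ independent draws from $\mathcal D_0$.

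Given an $(\varepsilon,\rho,n)$-rounding, consider the learner that outputs $\Phi_r(g)$ for the first hypothesis $g$ consistent with all $n'$ examples. Under every admissible marginal, it outputs $\Phi_r(h^\star)$ with probability at least $1-3\rho$. This function has error at most $2\varepsilon$. So the learner is accurate and $6\rho$-replicable under separate biases. Section 3.1 gives $n'=\Omega(L^2/(\varepsilon\rho))$, and for large $C$ the same bound follows for $n$. ∎
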